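# One-bit matrix completion under history-dependent sampling: fast rates and logarithmic regret

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la complétion de matrices binaires lorsque la loi d'échantillonnage est inconnue et dépend du passé. À chaque instant, cette loi doit être minorée sur chaque coefficient et avoir des marginales majorées. Le lien, log-concave, et une borne sur les coefficients sont connus. Un algorithme polynomial atteint alors la vitesse rapide en divergence de Kullback-Leibler si le modèle est exact et le lien non dégénéré. Pour un lien fortement log-concave, son regret est logarithmique même si les réponses sont choisies par un adversaire.

**Mots-clés.** Complétion de matrice, échantillonnage adaptatif, prévision séquentielle.

**Abstract.** The standard fast rates for one-bit matrix completion rest on independent, identically distributed observations. We let the unknown sampling distribution depend on the whole past. At each step it must satisfy the usual lower bound on entries and upper bound on marginals. The log-concave link and a bound on the entries are known. When the model holds and the link is non-degenerate, a polynomial-time estimator has Kullback-Leibler error of order $rM/n$, where $r$ is the rank and $M$ the larger dimension. The usual logarithm of the dimension is replaced by the logarithm of the largest sampling density. For strongly log-concave links, such as the logistic and probit links, the model can be dropped too. Against adversarial labels, the regret with respect to all bounded matrices of rank $r$ is of order $rM\log(e+n/M)$. For a fixed link and near-uniform sampling, this is optimal once $n\gtrsim r^2M$.

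**Keywords.** Matrix completion, adaptive sampling, sequential prediction, low rank.

## 1 Introduction

A recommender system takes part in producing its own data. What it shows today depends on the feedback it received yesterday, and users react to what they are shown. The observed entries of the user-item matrix are therefore dependent, and the binary answers need not follow any fixed model. We ask whether the fast rates of low-rank completion survive in this situation.

One-bit matrix completion goes back to Davenport *et al.* [10], and non-uniform sampling was treated by Cai and Zhou [6]. Both obtain rates in $n^{-1/2}$. Salmon, Lafond, Klopp and Moulines [23] (see also [17]) proved a fast rate for the nuclear-norm penalized likelihood. In the notation introduced below, their Kullback-Leibler bound is of order

$$\max\left(\mu^2\nu\,\frac{L_\gamma^2}{K_\gamma}\,\frac{rM\log d}{n},\ \mu M_\gamma\sqrt{\frac{\log d}{n}}\right)\tag{1}$$

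with probability $1-3/d$, where $M_\gamma$ depends on the link. Alquier *et al.* [3] avoid the second term for the logistic link and near-uniform sampling. For real-valued observations, Liu and Weng [20] also remove $\log d$, when $n\ge m\,\mathrm{polylog}(d)$ and no entry has probability above order $1/(m\log^3d)$. All these results concern *i.i.d.* data.

Online matrix prediction needs no such assumption, but the efficient methods of Hazan *et al.* [14] and Foster *et al.* [12] have regret bounds of order $\sqrt n$. With balanced marginals, the bound of [12] is of order $\sqrt{rMn\log d}$. Exponential weights on a net of low-rank matrices give logarithmic regret, in exponential time. Adversaries constrained to randomize were studied in [21], and in [5] for the logarithmic loss.

We propose a polynomial-time method that needs the sampling assumptions of [23] only conditionally on the past. When the model holds, it improves on (1). When the labels are arbitrary and the link is strongly log-concave, its regret is logarithmic. To our knowledge, this is the first polynomial-time guarantee of order $rM\log n$ for this problem with adversarial labels. The estimator differs from that of [23]. Unlike [12, 14], we need every entry to keep a positive probability at every step.

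Several ingredients are borrowed. Restarting at a truncated estimate comes from sparse stochastic optimization [1, 15], and related online schemes appear in [9, 13]. The resolvent potential and its analysis by the Lieb-Thirring inequality come from [4, 2]. The separation of direction and magnitude and the treatment of constraints follow [9, 8], and the aggregation step follows [7, 11].

Two observations make these tools work here. First, the curvature collected in one epoch pays for the next restart, whatever the labels. Second, the potential is stable outside a small set of observations, which can be recognized and ignored. This is a sequential counterpart of the trimming in [16].

### 1.1 Notations

Put $m=m_1\wedge m_2$, $M=m_1\vee m_2$ and $d=m_1+m_2$. We write $\langle A|B\rangle=\operatorname{tr}(A^\top B)$, $\|A\|_{\sigma,p}$ for the Schatten norms, $\|A\|_\infty$ for the largest absolute entry, and $A(\omega)$ for the entry at $\omega=(k,l)$. On $\mathbb R^{m_1\times m_2}$, let

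$$|A|^2:=\frac{\|A\|_{\sigma,2}^2}{m_1m_2},\qquad \mathcal M(r,\gamma):=\{A:\operatorname{rank}A\le r,\ \|A\|_\infty\le\gamma\},\quad 1\le r\le m .$$

Symmetric $d\times d$ matrices are indexed by the disjoint union of the row indices $k$ and the column indices $l$. For $G\in\mathbb R^{m_1\times m_2}$ we set $\mathbf G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$, so that $\lambda_{\max}(\mathbf G)=\|G\|_{\sigma,\infty}$. For a symmetric $U$, let $U^\flat$ be twice its upper right block, so that $\langle U|\mathbf G\rangle=\langle U^\flat|G\rangle$.

With $\mathrm{kl}$ the divergence between two Bernoulli laws, $KL(P,Q)$ is the average of $\mathrm{kl}(P(\omega),Q(\omega))$ over all entries. The letter $C$ denotes universal constants.

### 1.2 Model Specification

The observations $(\omega_t,Y_t)\in([m_1]\times[m_2])\times\{-1,1\}$, $1\le t\le n$, are adapted to a filtration $(\mathcal F_t)$. We write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and

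$$\pi_t(k,l):=\mathbb P(\omega_t=(k,l)\mid\mathcal F_{t-1}).$$

These distributions are random and unknown.

**Assumption 1.** A number $\gamma>0$ and a differentiable link $f:[-\gamma,\gamma]\to(0,1)$ are given. The losses $\ell_1=-\log f$ and $\ell_{-1}=-\log(1-f)$ are convex, and $L_\gamma:=\max_{y=\pm1}\sup_{|x|\le\gamma}|\ell_y'(x)|$ is finite.

We say that *the model holds* with parameter $X^*$ if

$$\mathbb P(Y_t=1\mid\mathcal F_{t-1},\omega_t)=f(X^*(\omega_t))\quad\text{for all }t.\tag{2}$$

The setting of [23] is (2) with $\pi_t$ deterministic and constant in $t$.

The procedure has one parameter $a\in(0,1]$, which will be fixed by $f$ and $\gamma$. Put $\eta=a/4$. Time is divided into epochs $I_j=\{t\le n:2^j\le t<2^{j+1}\}$, $j\ge0$. Before observation $t$ we produce a matrix $Z_t$ with entries in $[-1,1]$. Its average over a complete epoch $I_j$ is denoted by $\bar Z_j$, and $\bar Z_{-1}=0$.

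At the start of epoch $j$, let $T=2^j$. Create one expert for each quadruple of powers of two $i=(r',\mu',\nu',q)\in\{2,4,\dots,2T\}^4$. The initial weights sum to one and are proportional to $1/(r'\mu'\nu'q)$. Expert $i$ computes a best approximation $A$ of $\bar Z_{j-1}$ of rank at most $r'$, in Frobenius norm, and sets

$$u=\sqrt{\frac{\nu'qT}{m}},\qquad \zeta=\frac{r'\mu'm_1m_2}{aT},\qquad b=\frac{u^2}{16q^2M}.$$

Its state consists of a symmetric $d\times d$ matrix $S_t$ and a real number $\rho_t$, both initially zero. Each round $t\in I_j$ has three steps.

1. Each expert finds the unique $y>\lambda_{\max}(S_t)$ for which $V_t=u(yI-S_t)^{-1}$ satisfies $\operatorname{tr}V_t^q=d$. It sets $U_t=V_t^q/d$ and $W_t=A+\rho_tU_t^\flat$. Its proposal $Z_{t,i}$ is $W_t$ with entries clipped to $[-1,1]$.

2. We output $Z_t=\sum_iw_{t,i}Z_{t,i}$ and $X_t=\gamma Z_t$, then observe $\omega_t=(k,l)$ and $Y_t$. Write $z_t=Z_t(\omega_t)$, $z_{t,i}=Z_{t,i}(\omega_t)$ and $g_t=\ell_{Y_t}'(\gamma z_t)/L_\gamma\in[-1,1]$. The weights become
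$$w_{t+1,i}=w_{t,i}\big(1+\eta g_t(z_t-z_{t,i})\big).$$
They remain positive and sum to one.

3. Each expert computes $h_t=g_t/2+\eta(z_{t,i}-z_t)\in[-1,1]$ and, with $U=U_t$ and $V=V_t$,
$$\chi_t=U_{kk}(1+V_{ll})+U_{ll}(1+V_{kk})+V_{kk}V_{ll}/M .$$
If $\chi_t\le b$ and $h_t(W_t(\omega_t)-z_{t,i})\ge0$, it sets $G_t=-h_tE_{k,l}$, where $E_{k,l}$ is the canonical basis matrix. Otherwise $G_t=0$. It then updates
$$s_t=\langle U_t|\mathbf G_t\rangle,\qquad S_{t+1}=S_t+\mathbf G_t,\qquad\rho_{t+1}=\rho_t+\zeta s_t .$$

The estimator is $\hat X=\gamma\bar Z_J$, where $J$ is the last complete epoch. A round requires at most $(1+\log_2n)^4$ spectral decompositions of size $d$ and as many monotone scalar equations.

## 2 Main results

We use the curvature constant of [23],

$$K_\gamma=\inf_{|x|\le\gamma}\frac{f'(x)^2}{8f(x)(1-f(x))},$$

and the conditional forms of its two sampling assumptions.

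**Assumption 2.** For some constant $\mu$, almost surely $\pi_t(k,l)\ge1/(\mu m_1m_2)$ for all $t,k,l$.

**Assumption 3.** For some constant $\nu$, almost surely every row sum and every column sum of every $\pi_t$ is at most $\nu/m$.

Let $\bar\nu$ be a constant such that almost surely $\pi_t(k,l)\le\bar\nu/(m_1m_2)$ for all $t,k,l$, and put

$$\Lambda:=\nu\log(e\bar\nu).$$

This is no further restriction: $\bar\nu=m_1m_2$ is always allowed, and it gives $\Lambda\le2\nu\log d$. Necessarily $\mu,\nu,\bar\nu\ge1$. The procedure knows neither these constants nor the rank.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold with $K_\gamma>0$, and let the model (2) hold with $X^*\in\mathcal M(r,\gamma)$. Take $a=\gamma K_\gamma/L_\gamma$. For every $n\ge1$, with probability at least $1-e^{-d}$,*

$$KL\big(f(X^*),f(\hat X)\big)\le C\mu^2\Lambda\,\frac{L_\gamma^2}{K_\gamma}\,\frac{rM}{n}.$$

Up to a universal constant, this bound never exceeds the first term of (1), although the sampling may now depend on the past. The second term of (1) is absent, and the failure probability is exponentially small.

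When $\bar\nu$ is bounded, no logarithm remains. The order $rM/n$ is then minimax optimal for the logistic and probit links and $n\ge rM$, by [17, Theorem 3] and (8) below. When $\bar\nu$ is unbounded we keep a factor $\log(e\bar\nu)$, which [20] avoids for many *i.i.d.* designs in the real-valued model.

We now drop (2). The label $Y_t$ may be chosen by an adversary who sees the past, $\omega_t$ and $X_t$. Performance is measured by the excess negative log-likelihood over the best matrix in hindsight:

$$\mathrm{Reg}_n(r):=\sum_{t=1}^n\ell_{Y_t}(X_t(\omega_t))-\min_{X\in\mathcal M(r,\gamma)}\sum_{t=1}^n\ell_{Y_t}(X(\omega_t)).$$

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold, and let $\ell_1$ and $\ell_{-1}$ be $\alpha_\gamma$-strongly convex on $[-\gamma,\gamma]$, with $\alpha_\gamma>0$. Take $a=\gamma\alpha_\gamma/L_\gamma$. For arbitrary labels and every $n$ and $r$, with probability at least $1-e^{-d}$,*

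$$\mathrm{Reg}_n(r)\le C\mu\Lambda\,\frac{L_\gamma^2}{\alpha_\gamma}\,rM\log\Big(e+\frac nM\Big).$$

*The same bound holds for $\mathbb E\,\mathrm{Reg}_n(r)$.*

Strong convexity holds for the logistic and probit links, for every $\gamma$. The next bound is an instance of the classical redundancy argument (see [22]).

**Proposition 3.** *Let Assumption 1 hold, let the interval $f([-\gamma,\gamma])$ have length $\delta>0$, and let the $\omega_t$ be i.i.d. uniform. There is a label process for which every sequential forecaster has*

$$\mathbb E\,\mathrm{Reg}_n(r)\ge\frac{rM}{2}\log\frac{\delta^2n}{35\,rM}.$$

Thus, for fixed $f$, $\gamma$, $\mu$ and $\bar\nu$, Theorem 2 is optimal up to a constant factor as soon as $n\ge35^2\delta^{-4}r^2M$. We make no optimality claim about the dependence on $\mu$, $\Lambda$ or the link.

## 3 Proofs

We repeatedly use the following fact. If $\xi_t\in[0,\beta]$ is adapted and $x>0$, then each of the inequalities

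$$\sum_t\xi_t\le2\sum_t\mathbb E_t\xi_t+\beta x,\qquad\sum_t\xi_t\ge\frac12\sum_t\mathbb E_t\xi_t-\beta x\tag{3}$$

holds with probability at least $1-e^{-x}$, the sums being over a fixed set of times. Indeed $e^v\le1+2v$ and $e^{-v}\le1-v/2$ on $[0,1]$, and Markov's inequality applies to the resulting exponential supermartingales.

### 3.1 One expert

Fix an epoch and an expert, and put $p=q-1$. For a symmetric $S$ define

$$\Phi(S)=\min_{y>\lambda_{\max}(S)}\Big\{y+\frac{u}{pd}\operatorname{tr}\big[\big(u(yI-S)^{-1}\big)^p\big]\Big\}.$$

The function in braces is convex in $y$, with derivative $1-\operatorname{tr}[(u(yI-S)^{-1})^q]/d$. At $S=S_t$ its minimizer is therefore the $y$ of step 1. Moreover $\Phi(S)\ge\lambda_{\max}(S)$ and $\Phi(0)=u+u/p\le2u$. Note that $U_t$ is positive definite with trace one.

**Lemma 4.** *In every round, $s_t^2\le\chi_t\wedge b$ and*

$$\Phi(S_{t+1})\le\Phi(S_t)+s_t+\frac{4q}{u}(\chi_t\wedge b).$$

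*Proof.* There is nothing to prove if $G_t=0$, so we may assume $\chi_t\le b$. We drop the index $t$. First,

$$s^2\le4U_{kl}^2\le4U_{kk}U_{ll}\le(U_{kk}+U_{ll})^2\le U_{kk}+U_{ll}\le\chi .$$

Next let $B=V^{1/2}\mathbf GV^{1/2}/u$. Then

$$\|B\|_{\sigma,\infty}\le\frac{2\sqrt{V_{kk}V_{ll}}}{u}\le\frac{2\sqrt{Mb}}u=\frac1{2q}.$$

Hence $yI-S-\mathbf G$ is positive definite, and

$$V':=u(yI-S-\mathbf G)^{-1}=V^{1/2}(I-B)^{-1}V^{1/2}.$$

The Lieb-Thirring inequality [18] states that $\operatorname{tr}[(V^{1/2}HV^{1/2})^p]\le\operatorname{tr}(V^pH^p)$ for positive semidefinite $V,H$ and $p\ge1$. Since $(1-\frac1{2q})^{q+1}\ge\frac14$, Taylor's formula gives $(1-v)^{-p}\le1+pv+2pqv^2$ for $|v|\le1/(2q)$. Consequently

$$\operatorname{tr}V'^p\le\operatorname{tr}V^p+\frac pu\operatorname{tr}(V^q\mathbf G)+\frac{2pq}{u^2}\operatorname{tr}(V^q\mathbf GV\mathbf G).$$

Using the same $y$ in the definition of $\Phi(S+\mathbf G)$, we obtain

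$$\Phi(S+\mathbf G)\le\Phi(S)+s+\frac{2q}u\|V^{1/2}\mathbf GU^{1/2}\|_{\sigma,2}^2 .$$

The last matrix is a sum of two matrices of rank one, so its squared norm is at most $2(V_{kk}U_{ll}+V_{ll}U_{kk})\le2\chi$. ∎

**Lemma 5.** *If $\nu'\ge\nu$ and $q\ge\log(e\bar\nu)$, then with probability at least $1-\exp(-80d-T/d^2)$,*

$$\sum_{t\in I_j}\chi_t\wedge b\le\frac{30u^2}{q}.\tag{4}$$

*Proof.* The matrices $U=U_t$ and $V=V_t$ are $\mathcal F_{t-1}$-measurable, while $(k,l)$ has conditional law $\pi_t$. As $\operatorname{tr}U=1$,

$$\mathbb E_t(U_{kk}+U_{ll})\le\frac\nu m,\qquad\mathbb E_t(U_{kk}U_{ll})\le\frac{\bar\nu}{4m_1m_2}.$$

Jensen's inequality in an eigenbasis of $V$ gives $V_{kk}\le(dU_{kk})^{1/q}$, and likewise for $l$. By Hölder's inequality and $\bar\nu^{1/q}\le e$,

$$\mathbb E_t(U_{kk}V_{ll})\le\mathbb E_t\big[U_{kk}^{1-1/q}(dU_{kk}U_{ll})^{1/q}\big]\le\Big(\frac\nu m\Big)^{1-1/q}\Big(\frac{\bar\nu}m\Big)^{1/q}\le\frac{e\nu}m .$$

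The same bound holds with $k$ and $l$ exchanged. Also

$$\mathbb E_t(V_{kk}V_{ll})\le\big(d^2\,\mathbb E_t(U_{kk}U_{ll})\big)^{1/q}\le(\bar\nu M/m)^{1/q}\le eM/m .$$

Thus $\mathbb E_t\chi_t\le(1+3e)\nu/m$, and $\sum_{t\in I_j}\mathbb E_t\chi_t\le\Theta:=10u^2/q=10\nu'T/m$.

The diagonal entries of $V$ are at most $\sqrt d$, so $\chi_t\le3+\sqrt d\le3d$. Apply (3) to $\chi_t\wedge b$ with $\beta=b\wedge3d$ and $x=\Theta/\beta$. This gives (4). Finally $\Theta/b=160qM\ge160d$ and $\Theta/(3d)\ge2T/d^2$, so $x\ge80d+T/d^2$. ∎

**Lemma 6.** *If (4) holds, then for every $Z\in\mathcal M(r,1)$ with $r\le r'$,*

$$\sum_{t\in I_j}h_t\big(z_{t,i}-Z(\omega_t)\big)\le\frac{8aT}{\mu'}|\bar Z_{j-1}-Z|^2+\frac{Cr'\mu'\nu'qM}{a}.$$

*Proof.* We first check that

$$h_t\big(z_{t,i}-Z(\omega_t)\big)\le\langle G_t|Z-W_t\rangle+2\cdot\mathbb 1_{\{\chi_t>b\}}.\tag{5}$$

This is clear when $\chi_t>b$. If $\chi_t\le b$ and the sign condition of step 3 holds, (5) is exactly that condition. If the sign condition fails, then $z_{t,i}=\pm1$ and $h_t$ has the opposite sign, so the left side is nonpositive.

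By (4), at most $30u^2/(qb)=480qM$ rounds have $\chi_t>b$.

Put $\Delta=Z-A$ and $\rho=\|\Delta\|_{\sigma,1}$. Lemma 4 and (4) yield

$$\Big\|\sum_tG_t\Big\|_{\sigma,\infty}\le\sum_ts_t+122u,\qquad\sum_ts_t^2\le15u^2 .$$

The update of $\rho_t$ gives $\sum_t\rho_ts_t=\frac\zeta2\big[(\sum_ts_t)^2-\sum_ts_t^2\big]$. Therefore

$$\begin{aligned}\sum_t\langle G_t|Z-W_t\rangle&=\Big\langle\sum_tG_t\Big|\Delta\Big\rangle-\sum_t\rho_ts_t\\&\le122u\rho+\rho\sum_ts_t-\frac\zeta2\Big(\sum_ts_t\Big)^2+8\zeta u^2\\&\le122u\rho+\frac{\rho^2}{2\zeta}+8\zeta u^2\ \le\ \frac{\rho^2}\zeta+C\zeta u^2 .\end{aligned}$$

By the choice of $A$, we have $|A-\bar Z_{j-1}|\le|Z-\bar Z_{j-1}|$, so $|\Delta|\le2|\bar Z_{j-1}-Z|$. Since $\operatorname{rank}\Delta\le2r'$, it follows that $\rho^2\le8r'm_1m_2|\bar Z_{j-1}-Z|^2$. Substitute the values of $\zeta$ and $u$, and sum (5). ∎

### 3.2 One epoch

Write $e_t(Z)=z_t-Z(\omega_t)\in[-2,2]$ and

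$$Q_j(Z)=\sum_{t\in I_j}\Big(g_te_t(Z)-\frac a4e_t(Z)^2\Big).$$

We always have $Q_j(Z)\le2^{j+1}$. Both theorems follow from the next inequality, which assumes nothing about the labels.

**Proposition 7.** *Fix $r$. There are events $\mathcal E_j$ with $\sum_j2^j\,\mathbb P(\mathcal E_j^c)\le e^{-d}/2$ such that, on $\mathcal E_j$, for all $Z\in\mathcal M(r,1)$,*

$$Q_j(Z)\le\frac{a2^j}{64\mu}|\bar Z_{j-1}-Z|^2+\frac{C\mu\Lambda rM}{a}.\tag{6}$$

*Proof.* Let $r',\mu',\nu',q$ be the smallest powers of two strictly larger than $r$, $2^{10}\mu$, $\nu$ and $\log(e\bar\nu)$, respectively. Their product is at most $C\mu\Lambda r$. If one of them exceeds $2T$, then (6) follows from $Q_j\le2T$, and we take for $\mathcal E_j$ the whole space.

Otherwise they define an expert $i$, and $\mathcal E_j$ is the event (4) for this expert. By Lemma 5,

$$\sum_j2^j\,\mathbb P(\mathcal E_j^c)\le2e^{-80d}\int_0^\infty e^{-v/d^2}\,dv=2d^2e^{-80d}\le e^{-d}/2 .$$

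Consider the convex function $\varphi_t(z)=g_t(z-z_t)+\eta(z-z_t)^2$. It satisfies $\varphi_t'(z_{t,i})=2h_t$ and $Q_j(Z)=-\sum_t\varphi_t(Z(\omega_t))$.

The weight of expert $i$ starts at $1/(r'\mu'\nu'q)$ or more, and never exceeds one. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $g_t^2\le1$,

$$-\eta\sum_t\varphi_t(z_{t,i})\le\sum_t\log\big(1+\eta g_t(z_t-z_{t,i})\big)\le\log(r'\mu'\nu'q).$$

By convexity of $\varphi_t$,

$$Q_j(Z)\le\frac4a\log(r'\mu'\nu'q)+2\sum_th_t\big(z_{t,i}-Z(\omega_t)\big).\tag{7}$$

Lemma 6 and $16/\mu'\le1/(64\mu)$ turn (7) into (6). ∎

### 3.3 Proof of Theorem 1

We recall from [10, 17] that, for $x,x'\in[-\gamma,\gamma]$,

$$\mathrm{kl}(f(x),f(x'))\ge K_\gamma(x-x')^2 .\tag{8}$$

To see this, let $\theta=\arcsin\sqrt f$, so that $\theta'^2\ge2K_\gamma$. The divergence dominates the squared Hellinger distance, which equals $4\sin^2\frac{\theta(x)-\theta(x')}2\ge\frac12(\theta(x)-\theta(x'))^2$. The left side of (8) is at most $L_\gamma|x-x'|$, and taking $x=-x'=\gamma$ shows that $a\le1/2$.

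Let $Z^*=X^*/\gamma$ and $e_t=e_t(Z^*)$. Define

$$D(Z)=\frac{KL(f(X^*),f(\gamma Z))}{\gamma L_\gamma},\qquad\kappa_t=\frac{\mathrm{kl}\big(f(X^*(\omega_t)),f(\gamma z_t)\big)}{\gamma L_\gamma}.$$

The function $D$ is convex and satisfies $a|Z-Z^*|^2\le D(Z)\le2$. Likewise $ae_t^2\le\kappa_t\le2$. Assumption 2 gives $\mathbb E_t\kappa_t\ge D(Z_t)/\mu$.

Condition on $\mathcal F_{t-1}$ and $\omega_t$. By (2) and the convexity of the losses, $g_te_t$ has mean at least $\kappa_t$. It lies in $[-|e_t|,|e_t|]$, so Hoeffding's lemma gives

$$\mathbb E\Big[\exp\Big(-\frac a2\Big(g_te_t-\frac a4e_t^2-\frac{\kappa_t}2\Big)\Big)\,\Big|\,\mathcal F_{t-1},\omega_t\Big]\le\exp\Big(-\frac{a\kappa_t}4+\frac{a^2e_t^2}4\Big)\le1 .$$

Apply Markov's inequality, then (3) and the convexity of $D$. For $j\le J$, with probability at least $1-2e^{-x_j}$,

$$Q_j(Z^*)\ge\frac12\sum_{t\in I_j}\kappa_t-\frac{2x_j}a\ge\frac{2^j}{4\mu}D(\bar Z_j)-\frac{3x_j}a .\tag{9}$$

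Take $x_j=d+2+J-j$, so that $2\sum_{j\le J}e^{-x_j}\le e^{-d}/2$. With probability at least $1-e^{-d}$, both (6) and (9) hold for every $j\le J$. They imply

$$D(\bar Z_j)\le\frac1{16}D(\bar Z_{j-1})+\frac{C\mu^2\Lambda rM}{a2^j}(1+J-j).$$

Iterating this inequality yields

$$D(\bar Z_J)\le2\cdot16^{-J-1}+\frac{C\mu^2\Lambda rM}{a2^J}\sum_{v\ge0}(1+v)8^{-v}.$$

Since $2^J>n/4$ and $\gamma L_\gamma/a=L_\gamma^2/K_\gamma$, the theorem follows. ∎

### 3.4 Proof of Theorem 2

The best matrix in hindsight depends on the data. We therefore need a lower bound on the curvature that is uniform over $\mathcal M(r,1)$.

**Lemma 8.** *Let*

$$\Xi=\sup_{Z\in\mathcal M(r,1)}\sum_{t=1}^n\Big(\frac{|Z_t-Z|^2}{8\mu}-e_t(Z)^2\Big).$$

*For every $x>0$, with probability at least $1-e^{-x}$, we have $\Xi\le CrM\log(e+n/M)+2x$.*

*Proof.* By John's theorem (see [19]), each $Z\in\mathcal M(r,1)$ can be written $Z(k,l)=v_k^\top v_l'$, with vectors of $\mathbb R^r$ satisfying $\|v_k\|_2\le1$ and $\|v'_l\|_2\le\sqrt r$.

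Let $\varepsilon^2=rM/n$. Round these vectors to nets of the two balls, with respective precisions $\varepsilon/(4\sqrt r)$ and $\varepsilon/4$. Each entry changes by at most $\varepsilon/2$. Keeping one matrix for each rounding gives an $\varepsilon$-net $\mathcal N\subset\mathcal M(r,1)$ for $\|\cdot\|_\infty$, with

$$\log\operatorname{card}\mathcal N\le rd\log\big(1+8\sqrt{n/M}\big).$$

Put $x'=x+\log\operatorname{card}\mathcal N$. By (3), Assumption 2 and a union bound, with probability at least $1-e^{-x}$,

$$\sum_te_t(Z')^2\ge\frac1{2\mu}\sum_t|Z_t-Z'|^2-4x'\qquad\text{for all }Z'\in\mathcal N .$$

If $\|Z-Z'\|_\infty\le\varepsilon$, then $e_t(Z)^2\ge\frac12e_t(Z')^2-\varepsilon^2$ and $|Z_t-Z'|^2\ge\frac12|Z_t-Z|^2-\varepsilon^2$. Hence $\Xi\le2x'+2n\varepsilon^2$. ∎

We turn to the theorem. Each $\ell_y'$ increases by at least $2\gamma\alpha_\gamma$ on $[-\gamma,\gamma]$, so $a\le1$. For $Z\in\mathcal M(r,1)$, strong convexity gives

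$$\frac1{\gamma L_\gamma}\sum_{t=1}^n\big[\ell_{Y_t}(\gamma z_t)-\ell_{Y_t}(\gamma Z(\omega_t))\big]\le\sum_jQ_j(Z)-\frac a4\sum_{t=1}^ne_t(Z)^2 .$$

The epochs with $2^j\le M$ contribute at most $4M$ to $\sum_jQ_j(Z)$. There are at most $C\log(e+n/M)$ other nonempty epochs. For these we use (6) on $\mathcal E_j$ and $Q_j\le2^{j+1}$ on its complement. Each of them follows a complete epoch, so Jensen's inequality gives

$$\frac{a2^j}{64\mu}|\bar Z_{j-1}-Z|^2\le\frac a4\sum_{t\in I_{j-1}}\frac{|Z_t-Z|^2}{8\mu}.$$

Summing and taking the supremum over $Z$, we obtain

$$\frac{\mathrm{Reg}_n(r)}{\gamma L_\gamma}\le\frac a4\,\Xi+\frac{C\mu\Lambda rM}a\log\Big(e+\frac nM\Big)+\sum_j2^{j+1}\mathbb 1_{\mathcal E_j^c}.$$

By Proposition 7, the last sum vanishes with probability at least $1-e^{-d}/2$ and has expectation at most one. Recall that $\gamma L_\gamma/a=L_\gamma^2/\alpha_\gamma$. Lemma 8 with $x=d+1$ proves the bound in probability, and integrating its tail proves the bound in expectation. ∎

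### 3.5 Proof of Proposition 3

By transposition, assume $m_1=M$. Split the columns into $r$ groups of size at least $m/(2r)$. A *block* is the intersection of a row with a group. There are $rM$ blocks, each of probability at least $1/(2rM)$.

Draw independent variables $P_B$, one per block, uniformly on $f([-\gamma,\gamma])$. Given these, let each label observed in block $B$ equal $1$ with probability $P_B$, independently. This is model (2) with a random parameter that is constant on blocks, and hence belongs to $\mathcal M(r,\gamma)$.

The Bayes mixture minimizes the expected logarithmic loss. So the expected excess loss of any forecaster over this parameter is at least the mutual information between $(P_B)$ and the data. By independence of the $P_B$, this is at least $\sum_BI(P_B;\text{data})$.

Let $N_B$ be the binomial number of observations in $B$. The empirical frequency, set to $1/2$ if $N_B=0$, estimates $P_B$ with mean squared error at most $\mathbb E(N_B+1)^{-1}\le2rM/n$. The Gaussian law maximizes entropy for a given second moment, so

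$$I(P_B;\text{data})\ge\log\delta-\frac12\log\frac{4\pi e\,rM}{n}.$$

Sum over the blocks and use $4\pi e\le35$. ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NIPS*, 2012.

[2] Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[3] P. Alquier, V. Cottet, and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 47(4), 2019.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

[5] A. Bhatt, N. Haghtalab, and A. Shetty. Smoothed analysis of sequential probability assignment. *NeurIPS*, 2023.

[6] T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *J. Mach. Learn. Res.*, 14, 2013.

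[7] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66, 2007.

[8] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

[9] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[10] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 3(3), 2014.

[11] T. van Erven and W. M. Koolen. MetaGrad: multiple learning rates in online learning. *NIPS*, 2016.

[12] D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.

[13] P. Gaillard and O. Wintenberger. Efficient online algorithms for fast-rate regret bounds under sparsity. *NeurIPS*, 2018.

[14] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

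[15] A. Juditsky, A. Kulunchakov, and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. *Inf. Inference*, 12(2), 2023.

[16] R. H. Keshavan, A. Montanari, and S. Oh. Matrix completion from noisy entries. *J. Mach. Learn. Res.*, 11, 2010.

[17] O. Klopp, J. Lafond, É. Moulines, and J. Salmon. Adaptive multinomial matrix completion. *Electron. J. Stat.*, 9(2), 2015. arXiv:1408.6218.

[18] E. H. Lieb and W. E. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, Princeton University Press, 1976.

[19] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 27(4), 2007.

[20] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

[21] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. *NIPS*, 2011.

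[22] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 30(4), 1984.

[23] J. Salmon, J. Lafond, O. Klopp, and É. Moulines. Adaptive one-bit matrix completion.
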